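# THE LARGEST SPACES OF SMOOTH FUNCTIONS SATISFYING THE KUHN–TUCKER THEOREM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The usual way to maximize a function $f(x)$ of $n$ variables under restrictions $g_1(x)\ge0,\dots,g_m(x)\ge0$ is to look for a saddle-point of the Lagrangian

$$\varphi(x,y)=f(x)+\sum_{i=1}^m y_ig_i(x).$$

For concave functions this was justified by Kuhn and Tucker [10], and by Slater [14] under the condition that the restrictions can be satisfied strictly. Uzawa [15] extended the theorem to systems containing pairs $h\ge0$, $-h\ge0$ with $h$ linear. Concavity permits no other $h$. Thus in concave programming the functions that may be used with either sign form a space of dimension $n+1$.

When the number of restrictions is bounded, the theorem holds on larger linear spaces. It holds for all quadratic polynomials if $m=1$ (Yakubovich [19]), and for complex Hermitian ones if $m=2$ (Fradkov and Yakubovich [7]). The underlying convexity theorems have quaternionic analogues [1]. For each $m$, Beck's quadratic matrix programs [3] give a space of dimension about $n^2/2m^2$. Other sufficient conditions are found in [6], [17] and [18].

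We shall determine how far such extensions can go. Consider linear spaces of $C^2$ functions of $n$ variables on which the saddle-point theorem holds for any $m$ restrictions satisfying Slater's condition, sign restrictions being counted among the $m$. We require the space to contain the constants, to separate points and to supply local coordinates, as it does if it contains the linear functions. We also require one member to have compact lower level sets. For $1\le m\le n$, we prove that the largest dimension of such a space is

$$N(n,m)=\frac{n^2}{2\sigma(m)}+O(n),\qquad \sigma(1)=1,\quad\sigma(2)=2,\quad\sigma(m)=4\lceil m/4\rceil^2\ \ (m\ge3).$$

The implied constant is absolute, and the maximum is attained by quadratic polynomials. In particular, $N(n,m)$ has the order $n+n^2/m^2$. To leading order, three restrictions cost as much as four, and five as much as eight. If $m=1,2$ or $4$ and $m$ divides $n$, the exact value is $(n+m)(n+2)/2m$.

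The upper bound is the new part. The closest earlier bounds known to us come from geometry. Kuiper's argument for tight immersions [11] gives $(n+1)(n+2)/2$, and leads to the matrix problem solved asymptotically below. Zak's bound for smooth complex varieties of secant defect $m$ [20] has leading term $n^2/2m$. We know of no earlier bound of order $n+n^2/m^2$, either for the saddle-point theorem or for the matrix problem.

## 2. Kuhn–Tucker Spaces and Spaces of Matrices

Let $\Omega$ be an $n$-dimensional $C^2$ manifold without boundary, for example $\mathbb R^n$.

MAXIMUM PROBLEM. *Maximize $f(x)$ over the points $x\in\Omega$ at which $g(x)=(g_1(x),\dots,g_m(x))\ge0$.*

Slater's condition is

$$g(x^0)>0\quad\text{for some }x^0\in\Omega.\tag{1}$$

A feasible $\bar x$ and a vector $\bar y\ge0$ form a saddle-point of $\varphi$ exactly when

$$f(x)+\bar y\cdot g(x)\le f(\bar x)\qquad\text{for all }x\in\Omega.\tag{2}$$

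A finite-dimensional linear space $V$ of $C^2$ functions on $\Omega$ will be called a *Kuhn–Tucker space of order $m$* if the following hold.

(3) *$V$ contains the constants and separates points, and near each point some $n$ members of $V$ form a coordinate system.*

(4) *For some $\rho\in V$, all the sets $\{\rho\le c\}$ are compact.*

(5) *If $f,g_1,\dots,g_m\in V$ satisfy (1), then for each optimum $\bar x$ there is a $\bar y\ge0$ satisfying (2).*

Problems with fewer restrictions are covered by taking some $g_i=1$. We write $N(n,m)$ for the largest dimension of such a space, over all $\Omega$.

A linear space $W$ of real symmetric $n\times n$ matrices will be called an *$m$-space* if it contains a positive definite matrix, and each member has either no negative eigenvalue or at least $m$ of them. The definition is invariant under congruence, so we may assume that $W$ contains the identity $I$. It is then equivalent to:

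(6) *The largest eigenvalue of each $A\in W$ has multiplicity at least $m$.*

Indeed, if the largest eigenvalue $\lambda$ has multiplicity $j$, then $(\lambda-\delta)I-A$ has exactly $j$ negative eigenvalues for small $\delta>0$. The converse follows by applying (6) to $-A$.

We write $V(W)$ for the space of polynomials $x\cdot Ax+b\cdot x+c$ on $\mathbb R^n$ with $A\in W$. Its dimension is $n+1+\dim W$.

## 3. The Eigenvalue Condition Implies a Saddle-Point

We begin with the construction of large spaces. The proof uses rank reduction, in the manner of Pataki [12] and Beck [3].

THEOREM 1. *If $W$ is an $m$-space, then $V(W)$ is a Kuhn–Tucker space of order $m$.*

PROOF. Assume $I\in W$. Conditions (3) and (4) are clear. Let $\Gamma$ be the convex cone of linear functionals on $W$ of the form $\gamma(A)=\operatorname{tr}(A\Sigma)$, with $\Sigma$ positive semidefinite. It is closed, since $\gamma(I)$ bounds $\Sigma$.

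Let $h_0,\dots,h_m\in V(W)$ have matrices $A_0,\dots,A_m$. We prove the following by induction on $n$.

(7) *If $h_i(\mu)+\gamma(A_i)>0$ for all $i$, where $\mu\in\mathbb R^n$ and $\gamma\in\Gamma$, then some $x$ satisfies $h_i(x)>0$ for all $i$.*

Suppose first that $\gamma$ is a boundary point of $\Gamma$. A supporting hyperplane gives a nonzero positive semidefinite $A\in W$ with $\gamma(A)=0$. The range of $\Sigma$ then lies in $K=\ker A\ne\mathbb R^n$. If $K=0$, take $x=\mu$. Otherwise we apply the induction hypothesis on $\mu+K$.

For this we must check that the compressions $B_K$ of the matrices $B\in W$ to $K$ form an $m$-space. Let $B_K$ have $j$ negative eigenvalues. Adding a small positive multiple of $I$, we may suppose $B_K$ nonsingular. For large $t$, the block of $B+tA$ on $K^\perp$ is positive definite, and its Schur complement tends to $B_K$. Hence $B+tA$ has $j$ negative eigenvalues, so $j=0$ or $j\ge m$.

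Suppose next that $\gamma$ is an interior point, so that $\gamma(I)>0$. Define a linear map from $\mathbb R^{n+1}$ to $\mathbb R^{m+1}$ by

$$\Delta_i(v,s)=\nabla h_i(\mu)\cdot v+s\gamma(A_i).$$

There is a pair $(v,s)$ with $\Delta(v,s)\ge0$ and with $v\ne0$ or $s<0$. If $\Delta$ has a nonzero kernel, take a kernel vector of suitable sign. If not, $\Delta$ is an isomorphism because $n\ge m$, and the preimage of the open positive orthant contains a pair with $v\neq0$.

Put $\gamma_t(A)=(1+ts)\gamma(A)-t^2\,v\cdot Av$. Then

$$h_i(\mu+tv)+\gamma_t(A_i)=h_i(\mu)+\gamma(A_i)+t\Delta_i(v,s).\tag{8}$$

Since $\gamma_t(I)<0$ for large $t$, some $\gamma_t$ with $t>0$ lies on the boundary of $\Gamma$. The first case applies, and (7) is proved.

For two points $x',x''$ and $0\le\theta\le1$, we have

$$\theta h_i(x')+(1-\theta)h_i(x'')=h_i(\mu)+\gamma(A_i),$$

where $\mu=\theta x'+(1-\theta)x''$ and $\Sigma=\theta(1-\theta)(x'-x'')(x'-x'')^\top$. By (7), therefore, the set

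$$\{(z_0,z):\ z_0<f(x),\ z<g(x)\text{ for some }x\}$$

is convex. If $\bar x$ is optimum, this set does not contain $(f(\bar x),0)$. Separation, as in [15], gives a nonzero $(v_0,v)\ge0$ with $v_0f+v\cdot g\le v_0f(\bar x)$. By (1), $v_0>0$, and $\bar y=v/v_0$ satisfies (2), q.e.d.

For examples, let $\mathbb F$ be the reals, the complex numbers or the quaternions, of real dimension $d$. Put $p=\lceil m/d\rceil$ and $q=\lfloor n/dp\rfloor$, and suppose $q\ge1$. Write a point of $\mathbb R^n$ as $(Z,x')$, where $Z$ is a $q\times p$ matrix over $\mathbb F$ and $x'$ holds the remaining coordinates. Consider the forms

$$\operatorname{Re}\operatorname{tr}(Z^*HZ)+H_{11}|x'|^2,\qquad H\text{ Hermitian over }\mathbb F.$$

Such a form is nonnegative if $H$ is positive semidefinite. Otherwise it has at least $dp\ge m$ negative eigenvalues. These forms make up an $m$-space, whence

$$N(n,m)\ge n+1+q+\tfrac12dq(q-1).\tag{9}$$

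The space $W=\mathbb RI$ gives $N(n,m)\ge n+2$ whenever $m\le n$.

## 4. Saddle-Points Imply the Eigenvalue Condition

One might hope to do better with functions that are not quadratic. The next theorem shows that nothing is gained. The use of second derivatives at a nondegenerate maximum is taken from Kuiper [11].

THEOREM 2. *If $V$ is a Kuhn–Tucker space of order $m$, then $\dim V=n+1+\dim W$ for some $m$-space $W$ of $n\times n$ matrices.*

We first note a counterpart of the equivalence between Karlin's and Slater's conditions mentioned in [15].

LEMMA 1. *Let $h_0,\dots,h_k\in V$, where $k\le m$ and $h_0$ has compact upper level sets. If two points $a,b$ satisfy $h_i(a)+h_i(b)>0$ for all $i$, then all the $h_i$ are positive at some one point.*

PROOF. The case $k=0$ is clear. By induction, let $h_i(x^0)>0$ for $i<k$. Choose $\delta>0$ smaller than $h_i(x^0)$ and $\frac12(h_i(a)+h_i(b))$ for all $i<k$. Maximize $h_k$ subject to $h_i-\delta\ge0$ $(i<k)$. An optimum $\bar x$ exists by compactness, and (1) holds. Averaging (2) over $x=a$ and $x=b$ gives $h_k(\bar x)>0$, q.e.d.

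PROOF OF THEOREM 2. We may assume $\rho\ge1$. For $u\in V$, maximize $\pm u$ subject to $c-\rho\ge0$, where $c>\min\rho$. Inequality (2) shows that $\|u\|=\sup|u|/\rho$ is finite.

Every $f$ in the open ball $\|f+\rho\|<1$ has compact upper level sets, and $M(f)=\max f$ is a finite convex function on this ball. By Alexandrov's theorem, a convex function has a second-order expansion almost everywhere. So there are an $f_0$ in the ball, a linear functional $\Lambda$ and a constant $C$ such that

$$M(f_0+u)\le M(f_0)+\Lambda(u)+C\|u\|^2\tag{10}$$

for all small $u$. If $p$ maximizes $f_0$, then (10) forces $\Lambda(u)=u(p)$ for all $u$. By (3), $p$ is unique.

Subtract a constant so that $f_0(p)=0$, and choose local coordinates $x_1,\dots,x_n\in V$ vanishing at $p$. With $u=\xi\cdot x$, (10) gives $f_0(x)+\xi\cdot x\le C'|\xi|^2$ for small $\xi$, where $C'>0$. Taking $\xi=x/2C'$, we see that the Hessian of $f_0$ at $p$ is negative definite. After a linear change of coordinates,

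$$f_0(x)=-|x|^2+o(|x|^2).\tag{11}$$

The compact sets $\{f_0\ge-\varepsilon\}$ shrink to $p$ as $\varepsilon\to0$.

The functions $u\in V$ that vanish at $p$ together with their first derivatives form a subspace of codimension $n+1$. Write them as $u=x\cdot A_ux+o(|x|^2)$, and let $W$ be the space of the symmetric matrices $A_u$. It contains $I$. We claim:

(12) *If $A_u$ is negative semidefinite, then $u\le0$ throughout $\Omega$.*

For $\delta>0$, the function $u+\delta f_0$ has a local maximum at $p$. Thus $p$ maximizes it subject to $f_0+\varepsilon\ge0$, if $\varepsilon$ is small. Putting $x=p$ in (2) shows that the multiplier is zero. Hence $u+\delta f_0\le0$ on $\Omega$, and we let $\delta\to0$.

Applying (12) to $u$ and $-u$, we see that $u\mapsto A_u$ is injective. Therefore $\dim V=n+1+\dim W$.

It remains to prove (6). If it fails, some $A_u$ is negative semidefinite with a kernel of dimension $j$, where $1\le j<m$. Rotate the coordinates so that the kernel is spanned by the first $j$ axes. For $t,\varepsilon>0$, define members of $V$ by

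$$z_i=x_i/t\quad(i\le j),\qquad z_{j+1}=-f_0/t^2-1,$$

$$h_0=u/t^2-\sum_{i=1}^{j+1}z_i+\varepsilon,\qquad h_i=z_i+\varepsilon\quad(1\le i\le j+1).$$

Fix $\varepsilon$. By (12), $t^2h_0$ is at most $f_0-t\sum_{i\le j}x_i$ plus a constant, so $h_0$ has compact upper level sets for small $t$. The average of each $h_i$ over the two points $(\pm t,0,\dots,0)$ tends to $\varepsilon$ as $t\to0$. For small $t$, Lemma 1 therefore gives a point at which all the $h_i$ are positive. Since $u\le0$, at this point

$$|z_i|<(j+1)\varepsilon,\qquad |u|/t^2<(j+2)\varepsilon.$$

Now let $\varepsilon$ and $t=t(\varepsilon)$ tend to zero. At the points obtained, $f_0/t^2\to-1$. So these points tend to $p$, and $|x/t|\to1$ by (11). A limit $\xi$ of the vectors $x/t$ is a unit vector with $\xi_1=\dots=\xi_j=0$ and $\xi\cdot A_u\xi=0$. It thus lies in the kernel of $A_u$ and is orthogonal to that kernel, which is impossible, q.e.d.

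## 5. Reduction to Homogeneous Cones

We must now bound the dimension of an $m$-space. Such a space need have no symmetry, but we shall show that it can be replaced, without loss of dimension, by one that has a great deal. The idea of gaining symmetry by passing to a limit of rescalings goes back to Benzécri's work on convex domains [4].

Let $T$ be the group of lower triangular matrices with positive diagonal. The map $t\mapsto tt^\top$ is a diffeomorphism of $T$ onto the positive definite matrices.

THEOREM 3. *For each $m$-space there is an $m$-space $W$, of the same dimension and matrix size, such that $I\in W$ and*

$$\{t\in T:\ tt^\top\in W\}=\{t\in T:\ tWt^\top=W\}.\tag{13}$$

We use two standard facts. If $O$ is a nonempty semialgebraic set, the closure of $\bar O\setminus O$ has smaller dimension than $O$ [5, §2.8]. A Lie group with finitely many components is diffeomorphic to the product of a maximal compact subgroup and a Euclidean space [8, Chapter XV].

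PROOF. Let $\mathcal M$ be the set of all $m$-spaces of the given dimension and size. It is a subset of a Grassmann manifold, invariant under the action $t\cdot W=tWt^\top$ of $T$. Let $\mathcal M_I$ consist of the members containing $I$. Condition (6) is preserved under limits, so $\mathcal M_I$ is compact.

The orbits of $T$ are semialgebraic. Choose an orbit $O\subset\mathcal M$ of least dimension, and a member $W$ of $O$ that contains $I$. The closure $F$ of $\bar O\setminus O$ is invariant, and is empty or of smaller dimension than $O$. So it contains no point of $\mathcal M$. It follows that $O=\bar O\setminus F$ is locally compact, and that $O\cap\mathcal M_I=\bar O\cap\mathcal M_I$ is compact.

Denote the left side of (13) by $T_W$ and the right side by $S$. Since $O$ is locally compact, the open mapping theorem for transitive actions shows that $t\mapsto t^{-1}\cdot W$ induces a homeomorphism of the coset space $S\backslash T$ onto $O$. Also $I\in t^{-1}\cdot W$ if and only if $t\in T_W$. Hence $S\backslash T_W$ is compact.

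The manifold $T_W$ is diffeomorphic to the convex set of positive definite members of $W$, and so is contractible. The group $S$ is closed in $T$ and semialgebraic, so it is a Lie group with finitely many components. It is contractible, because $T$ has no nontrivial compact subgroup. It acts freely and properly on $T_W$ by left multiplication.

Consequently $S\backslash T_W$ is a compact connected manifold without boundary, and its homotopy groups vanish by the exact sequence of the fibration. Such a manifold is a point, since in positive dimension its top homology group modulo 2 would be nonzero. As $I\in T_W$, we obtain $T_W=S$, q.e.d.

Fix $W$ as in Theorem 3. By (13), the Lie algebra of $S$ is

$$L=\{X\text{ lower triangular}:\ X+X^\top\in W\}.$$

Thus $\dim L=\dim W$, and

$$XB+BX^\top\in W\qquad(X\in L,\ B\in W).\tag{14}$$

The next two lemmas recover the block form of such spaces, which is due to Vinberg [16] and, in matrix terms, to Ishi [9]. We include proofs of what we need.

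For symmetric $A$ and $B$, put $A\circ B=XB+BX^\top$, where $X$ is the lower triangular matrix with $X+X^\top=A$. By (14), $W$ is closed under $\circ$. On diagonal matrices, $\circ$ is the ordinary product.

LEMMA 2. *Let a linear space $U$ of symmetric matrices contain $I$ and be closed under $\circ$. If $U\ne\mathbb RI$, then $U$ contains a diagonal matrix that is not a multiple of $I$.*

PROOF. We use induction on the matrix size, size one being trivial. Deleting the last row and column preserves $\circ$. If $E$ is diagonal with entries 0 and 1, then

$$B=\begin{pmatrix}E&b\\b^\top&\beta\end{pmatrix}\quad\text{gives}\quad B\circ B=\begin{pmatrix}E&\frac12(3E+\beta I)b\\ \frac12b^\top(3E+\beta I)&2|b|^2+\beta^2\end{pmatrix}.$$

Suppose the deletion annihilates a nonzero $B\in U$. Then $E=0$, and the only nonzero entry of $B\circ B-\frac12\beta B$ is the last diagonal one. This is the required matrix.

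Otherwise the deletion is injective on $U$. By induction its image contains a nonscalar diagonal matrix. Taking a polynomial in that matrix, we get a nonscalar diagonal $E$ with entries 0 and 1. Its preimage $B$ satisfies $B\circ B=B$, by injectivity. The last diagonal entry gives $0\le\beta\le1$. Hence $3E+(\beta-2)I$ is invertible, and the last column gives $b=0$, q.e.d.

The diagonal members of $W$ form an algebra. It is spanned by diagonal projections $E_1,\dots,E_\kappa$ with sum $I$. We call the range of $E_a$ *block $a$*, and denote its dimension by $n_a$. Since $-E_a\in W$,

$$n_a\ge m,\qquad\kappa\le n/m.\tag{15}$$

For $a\ne b$, put $L_{ab}=E_aLE_b$.

LEMMA 3. *We have $\dim W=\kappa+\sum_{a\ne b}\dim L_{ab}$. Moreover, for distinct $a,b,c$:*

(i) *If $0\ne X\in L_{ab}$, then $XX^\top$ is a positive multiple of $E_a$.*

(ii) *At least one of $L_{ab}$ and $L_{ba}$ is zero.*

(iii) *If both are zero, then $YZ^\top=0$ for $Y\in L_{ac}$, $Z\in L_{bc}$.*

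(iv) *If $X\in L_{ab}$ and $Y,Z\in L_{bc}$, then $XYZ^\top\in L_{ab}$.*

PROOF. Applying (14) twice with $X=E_a$ shows that $E_aWE_a\subset W$. This space is closed under $\circ$, so Lemma 2, applied on block $a$, gives $E_aWE_a=\mathbb RE_a$. Hence also $E_aLE_a=\mathbb RE_a$.

For $X\in L$ we have $[E_a,[E_b,X]]=-E_aXE_b-E_bXE_a$. One more commutator with $E_a$ changes the sign of the second term only. Therefore $L_{ab}\subset L$, and the dimension formula follows.

For (i), put $B=X+X^\top$ in (14). As $X^2=0$, we get $2XX^\top\in E_aWE_a$.

If $X\in L_{ab}$ and $Y\in L_{ba}$ were both nonzero, then by (i) $XY$ would map block $a$ onto itself. But $XY$ is strictly lower triangular. This proves (ii).

For $Y\in L_{ac}$ and $Z\in L_{bc}$, apply (14) to $Y$ and $Z+Z^\top$. We get $YZ^\top+ZY^\top\in W$, so

$$YZ^\top\in E_aWE_b=L_{ab}+L_{ba}^\top.\tag{16}$$

This proves (iii). In (iv) we may assume $X\ne0$, so that $L_{ba}=0$. Then $XY=[X,Y]\in L_{ac}$, and we apply (16) to $XY$ and $Z$, q.e.d.

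## 6. The Dimension Theorem

Comparison of three numbers shows that the function $\sigma$ of the Introduction is

$$\sigma(m)=\min_{d\in\{1,2,4\}}d\lceil m/d\rceil^2 .$$

THEOREM 4. *For $1\le m\le n$, the largest dimension of a Kuhn–Tucker space of order $m$ satisfies*

$$\max\Big\{n+2,\ \frac{n^2}{2\sigma(m)}-\frac n2\Big\}\ \le\ N(n,m)\ \le\ \frac{n^2}{2\sigma(m)}+3n+1.\tag{17}$$

*It also satisfies*

$$N(n,m)\le\frac{(n+m)(n+2)}{2m},\tag{18}$$

*with equality when $m\in\{1,2,4\}$ and $m$ divides $n$.*

PROOF. Write $\sigma=\sigma(m)$. We have seen that $N(n,m)\ge n+2$. In the example of Section 3, choose $d$ so that $dp^2=\sigma$, and put $\nu=n/dp$. Then $n^2/2\sigma=d\nu^2/2$ and $d\nu\le n$. If $\nu<1$, the second lower bound in (17) is negative. If $\nu\ge1$, then $q(q-1)\ge(\nu-1)(\nu-2)\ge\nu^2-3\nu$, and that bound follows from (9). When $d=m$ divides $n$, the right side of (9) equals that of (18).

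For the upper bounds, Theorems 2 and 3 reduce us to estimating $n+1+\dim W$, where $W$ is as in Lemma 3.

Choose a unit vector $e_a$ in each block. By (i), the map $X\mapsto X^\top e_a$ embeds $L_{ac}$ in block $c$. Hence $\dim L_{ac}\le n_c\le n_an_c/m$. Using (ii) and (15), we get

$$\dim W\le\frac nm+\frac{n^2-\sum n_a^2}{2m}\le\frac nm+\frac{n(n-m)}{2m},$$

which gives (18).

To obtain (17), call an index $b$ *inner* if $L_{ab}\ne0$ for some $a$, and *outer* otherwise. If $a$ and $b$ are distinct outer indices, then $L_{ab}=L_{ba}=0$. By (iii), the images of $L_{ac}$ and $L_{bc}$ in block $c$ are then orthogonal. Therefore

$$\sum_{a\text{ outer}}\ \sum_{c\ne a}\dim L_{ac}\le\sum_c n_c=n.\tag{19}$$

We shall show that

$$\dim L_{bc}\le n_bn_c/\sigma\qquad\text{for inner }b.\tag{20}$$

Assume $L_{bc}\neq0$, and choose $a$ and a nonzero $X\in L_{ab}$. By (ii), $a\ne c$. Let $\mathcal A$ be the real algebra generated by $E_b$ and the matrices $YZ^\top$ with $Y,Z\in L_{bc}$. It is closed under transposition, and $L_{ab}\mathcal A\subset L_{ab}$ by (iv).

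Write $E_b$ as a sum of minimal orthogonal projections of $\mathcal A$. One of them, $P$, satisfies $XP\ne0$. Since $XP\in L_{ab}$, it has rank $n_a$ by (i). So the rank $e$ of $P$ satisfies

$$m\le e\le n_b.$$

Consider the algebra $D=P\mathcal AP$. Its symmetric members are multiples of $P$, since otherwise a spectral projection would contradict the minimality of $P$. Thus $zz^\top$ is a positive multiple of $P$ for each nonzero $z\in D$, and $D$ is a division algebra. By Frobenius' theorem its dimension $d$ is 1, 2 or 4. The range of $P$ is a vector space over $D$, so $d$ divides $e$. Hence

$$e^2/d\ge d\lceil m/d\rceil^2\ge\sigma.\tag{21}$$

Let $\mathcal Y$ be the left vector space over $D$ spanned by $PL_{bc}$. For $Y,Z\in\mathcal Y$ we have $YZ^\top\in D$, and $YY^\top$ is a positive multiple of $P$ if $Y\ne0$. The Gram–Schmidt process gives a basis $Y_1,\dots,Y_s$ over $D$ with $Y_iY_j^\top=\delta_{ij}P$. The row spaces of the $Y_i$ are mutually orthogonal $e$-dimensional subspaces of block $c$, so $se\le n_c$.

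By (i), the map $Y\mapsto PY$ is injective on $L_{bc}$. Therefore

$$\dim L_{bc}\le ds\le\frac{dn_c}{e}\le\frac{d\,n_bn_c}{e^2},$$

and (21) gives (20).

Adding (19) and (20), and using (ii) and (15), we find $\dim W\le n/m+n+n^2/2\sigma$. This gives (17), q.e.d.

The estimate for matrices also applies to Kuiper's problem. He showed [11] that the codimension of a smooth substantial tight immersion of a closed connected $n$-manifold equals the dimension of a space of quadratic forms in $n$ variables that contains a definite form, and contains no nondegenerate form of index $j$ if the $j$th Betti number vanishes. If the Betti numbers vanish for $0<j<m$, where $m\le n$, this is an $m$-space. The codimension is then at most $n^2/2\sigma(m)+2n$.

## 7. A Modification for Nonlinear Equations

In Uzawa's modified theorem, linear equations receive multipliers of either sign. The spaces $V(W)$, among which the maximum $N(n,m)$ is attained, allow the same for nonlinear equations, each equation counting as one restriction. We need a definiteness assumption, and we replace (1) by a condition of Karlin's type.

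THEOREM 5. *Let $W$ be an $m$-space and $f,g_1,\dots,g_m\in V(W)$. Let $\bar x$ maximize $f$ subject to $g_i=0$ for $i\le k$ and $g_i\ge0$ for $i>k$. Suppose that:*

(22) *$f+y^0\cdot g$ is strictly concave for some $y^0\in\mathbb R^m$.*

(23) *For each $y\ne0$ with $y_i\ge0$ $(i>k)$, the function $y\cdot g$ takes a positive value.*

*Then (2) holds for some $\bar y$ with $\bar y_i\ge0$ for $i>k$.*

PROOF. Repeat the induction for (7), with $(h_0,\dots,h_m)=(f,g)$, to show that for each $\mu$ and each $\gamma\in\Gamma$ there is an $x$ with

$$f(x)\ge f(\mu)+\gamma(A_0),\qquad g_i(x)=g_i(\mu)+\gamma(A_i)\quad(1\le i\le m).$$

The boundary case is unchanged, since (22) persists on $\mu+K$. In the interior case, choose $(v,s)\ne0$ with $\Delta_1=\dots=\Delta_m=0$ and $\Delta_0\ge0$, as is possible because $n+1>m$. We cannot have $v=0$ and $s>0$, for then $\gamma(A_0+\sum y_i^0A_i)\ge0$, contrary to (22). So (8) applies as before.

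It follows that the set of $(z_0,z)$ satisfying, for some $x$,

$$z_0\le f(x),\qquad z_i=g_i(x)\ \ (i\le k),\qquad z_i\le g_i(x)\ \ (i>k)$$

is convex. Separate it from the ray $\{(z_0,0):z_0>f(\bar x)\}$. We get $(v_0,v)\neq0$ with $v_0\ge0$, $v_i\ge0$ for $i>k$, and $v_0f+v\cdot g\le v_0f(\bar x)$. By (23), $v_0>0$, and we take $\bar y=v/v_0$, q.e.d.

## 8. The Hypotheses and the Error Term

*Sign restrictions.* In [15] the domain is the closed orthant, whose defining restrictions are not counted. In that setting the linear functions cannot be enlarged at all. Let a linear space of continuous functions on the orthant contain the constant and linear functions and satisfy (5) with $m=1$. Suppose its members are differentiable at $0$, and let $u$ be a member with $u(x)=o(|x|)$. Put $s=\sum x_i$, and maximize $u+s$ subject to $\varepsilon-s\ge0$. Then (2) gives

$$u+s+\bar y(\varepsilon-s)\le\varepsilon+o(\varepsilon).$$

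At $x=0$ this yields $\bar y\le1+o(1)$. Letting $\varepsilon\to0$, we get $u\le0$. The same applies to $-u$, so $u=0$.

*Smoothness.* For piecewise linear functions there is no bound when $n\ge2m+2$. The example is analogous to Banchoff's tight polyhedra [2]. Take a cyclic polytope in $\mathbb R^n$ with the origin in its interior and arbitrarily many vertices $a_1,\dots,a_s$. It is simplicial, and any $m+1$ vertices span a face.

The functions that are linear on the cone over each facet, together with the constants, span a space of dimension $s+1$ satisfying (3) and (4). Let $h=(h_0,\dots,h_m)$ consist of members vanishing at $0$. By Carathéodory's theorem, each point of the convex cone generated by the $h(a_j)$ needs at most $m+1$ generators. So this cone is the range of $h$, and separation gives (5).

*The error term.* An exact formula for all $n$ and $m$ would settle a range of Hurwitz's problem on sums of squares [13]. Let $r(m,s)$ be the largest dimension of a space of real $m\times s$ matrices $X$ for which $XX^\top$ is always scalar. Equivalently, it is the largest $r$ for which a sum of $r$ squares times a sum of $m$ squares is a sum of $s$ squares of real bilinear forms. Then

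$$N(n,m)=n+3+r(m,n-m)\qquad(2m\le n<3m).$$

The upper bound follows from Lemma 3, since $\kappa\le2$, and (i) survives the deletion of rows and the addition of zero columns. For the lower bound, take the matrices

$$\begin{pmatrix}\alpha I_m&X\\X^\top&\beta I_{n-m}\end{pmatrix},$$

with $X$ in a space of the largest dimension. If $XX^\top=\tau^2I_m$, their eigenvalues are those of $\left(\begin{smallmatrix}\alpha&\tau\\\tau&\beta\end{smallmatrix}\right)$, each taken $m$ times, and the intermediate value $\beta$, taken $n-2m$ times. Thus (6) holds, and Theorem 1 applies.
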